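# A logarithmic threshold for the local infeasibility points of partitioned Kostlan and Bargmann–Fock systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system of $n$ equations in $n$ unknowns can be treated by minimizing the squares of $k$ residuals while the other $n-k$ equations are imposed as constraints. Local minimizers that do not solve the system are called local infeasibility points. We ask how their number depends on $k$. For Kostlan polynomial systems of a common degree $d\ge2$, and for Bargmann–Fock systems, we determine the ratio of the expected number of these points to the expected number of solutions, up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $k$. The ratio is not monotone. It has order $\sqrt n$ at $k=1$, rises to $n^{(1/4+o(1))\log_3 n}$ near $k=\log_3 n$, and collapses to an absolute constant at $k=2\log_3(n/\ln n)+O(1)$. We also find the law of the residual on both sides of the threshold, and the effect of re-sorting the equations at every step.

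*Keywords:* System of nonlinear equations; Equality constraints; Local infeasibility; Kac–Rice formula; Random matrices

## 1. Introduction

We consider a square system of nonlinear equations

$$c_i(x)=0,\qquad i=1,\dots,n, \tag{1.1}$$

where $x$ ranges over $\mathbb R^n$ or an $n$-dimensional sphere. The classical way to turn (1.1) into an optimization problem is least squares,

$$\text{minimize}\quad \|c(x)\|^2 . \tag{1.2}$$

Another way was introduced by Nie [2] and combined with a line search filter by Nie, Lai, Zhu and Zhang [1]; see also [3]. The indices are split into a set $S_1$ of size $k$ (called $n_0$ in [1]) and its complement $S_2$, and one solves

$$\text{minimize}\quad \sum_{i\in S_1}c_i(x)^2\qquad\text{subject to}\quad c_j(x)=0,\quad j\in S_2. \tag{1.3}$$

For $k=n$ this is (1.2). Besides the solutions of (1.1), such a method can stop at the following points.

**Definition 1** ([1])**.** A *local infeasibility point* is a local minimizer $x$ of (1.3) with $c(x)\ne0$. We call $\|c(x)\|$ its *residual*.

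The size $k$ is left free in [1]. It is natural to ask how many local infeasibility points each choice creates. Moving an equation into the constraints removes descent directions, but it also removes candidate points, so even the direction of the effect is unclear.

We answer the question for the two standard Gaussian models of Assumption 1 below. Let $\rho(n,k)$ be the expected number of local infeasibility points divided by the expected number of solutions. Theorem 2 shows that, as $n\to\infty$ and uniformly in $1\le k\le n$,

$$\rho(n,k)=(1+o(1))\left[\kappa+g_k\,\sigma^k\binom{n/2}{k/2}\right]. \tag{1.4}$$

Here $\kappa\in(0,\infty)$ is an absolute constant, $\sigma\in[2^{-1/2},1]$ depends on the model, and $g_k=3^{-k^2/4+O(k)}$ is an explicit Gaussian integral.

The two terms count different kinds of points. The first counts near-solutions, with residual of order $(nk)^{-1/2}$. The second counts minimizers held in place by the curvature of the constraints, with residual of order $\sqrt k$. The second kind is superpolynomially more numerous than the solutions when $k$ is near $\log_3 n$, and it disappears within a bounded window around $k=2\log_3(n/\ln n)$ (Theorem 3). Beyond this window a fixed partition has asymptotically the same count as least squares, even if almost all the equations are constraints.

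The expected number of solutions of a Kostlan system is classical [4,5]. Dedieu and Malajovich [6] estimated the number of minima of one random polynomial. The closest work with constraints is that of Gayet and Welschinger [7]. They count the critical points of a fixed Morse function on a random algebraic submanifold, in fixed dimension and for large degree. Their constants contain the same Gaussian integral as $g_k$, and the second term of (1.4) is an analogue of their formula.

For random least squares, Fyodorov and Tublin [8] treat linear equations on a sphere. Montanari and Subag [9] analyze algorithms for nonlinear equations, using the Wishart-plus-Gaussian form of the Hessian. Kent-Dobias [10,11] computes exponential growth rates of numbers of stationary points by methods of statistical physics. Such rates cannot detect (1.4), because $\ln\rho(n,k)=O(\ln^2 n)$ for all $k$. We know of no earlier count for (1.3) with $k<n$.

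Our proof makes the optimality conditions Gaussian by adjoining variables, a device used for empirical risks in [12]. It then studies a small Gaussian perturbation of a Wishart matrix near the bottom of its spectrum. Eigenvalue correlations of such perturbations were studied for complex matrices in [13].

Section 2 gives an exact counting formula. Section 3 derives its asymptotics. Section 4 contains examples and remarks.

## 2. A counting formula for local infeasibility points

**Assumption 1.** The functions $c_1,\dots,c_n$ are independent centered Gaussian fields on a space $X$, and one of the following holds.

1. (Kostlan) $X$ is the sphere of radius $\sqrt d$ in $\mathbb R^{n+1}$, $d\ge2$ is an integer, and $\mathbb E\,c_i(x)c_i(y)=(x^Ty/d)^d$. We put $\sigma=\sqrt{1-1/d}$.
2. (Bargmann–Fock) $X=\mathbb R^n$ and $\mathbb E\,c_i(x)c_i(y)=e^{-\|x-y\|^2/2}$. We put $\sigma=1$.

On the sphere, derivatives are Riemannian and are written in a local orthonormal frame. Matrix norms are Frobenius norms.

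A GOE matrix is a real symmetric matrix $G$ with density proportional to $e^{-\|G\|^2/4}$. We write $G_k$ when its order $k$ matters. The Wishart law $\mathcal W_p(\nu)$ is the law of $\Xi\Xi^T$, where $\Xi$ is a standard Gaussian $p\times\nu$ matrix. We use its standard properties from [15].

Differentiating the covariance shows that, at each point,

$$\nabla^2c_i=\sigma G^{(i)}-c_iI, \tag{2.5}$$

where $G^{(i)}$ is GOE, $c_i$ and $\nabla c_i$ are standard Gaussian, and all of these are independent.

Fix $S_1$ with $|S_1|=k$ and a nonempty bounded open set $U\subset X$. We define the *residual density* $q_{n,k}$ by

$$\int_E q_{n,k}(r)\,dr=\frac{\mathbb E\,\#\{\text{local infeasibility points in }U\text{ with residual in }E\}}{\mathbb E\,\#\{\text{solutions of (1.1) in }U\}}$$

for Borel sets $E\subset(0,\infty)$. Thus $\rho(n,k)=\int_0^\infty q_{n,k}$. Theorem 1 shows that this density exists and depends on neither $U$ nor $S_1$.

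For a symmetric matrix $A$, let $\det_+A=\det A$ if $A\succ0$, and let $\det_+A=0$ otherwise. This function is continuous, and it is nondecreasing in the semidefinite order. Put

$$m_k=\frac{2^{k/2}\Gamma(\frac{k+1}2)}{\sqrt\pi},\qquad h_k(r)=\frac{m_k\,r^{k-1}e^{-r^2/2}}{(k-1)!}.$$

Then $m_k$ is the mean absolute determinant of a standard Gaussian $k\times k$ matrix. By the duplication formula, $h_k$ is the density of the length of a standard Gaussian vector in $\mathbb R^k$.

Let $W\sim\mathcal W_k(k-1)$ be independent of $G_k$. Note that $W$ is singular. For $b>0$ define

$$f_{k,b}(r)=\frac{e^{-r^2/2}}{(k-1)!\,r}\;\mathbb E\det\nolimits_+\!\big(W+brG_k-r^2I\big). \tag{2.6}$$

Finally, let $B\ge1$ be a random variable such that $B^{-2}$ has the law $\mathrm{Beta}(\frac{k+2}2,\frac{n-k}2)$, with $B=1$ if $k=n$. The beta integral gives

$$\mathbb EB^k=\binom{n/2}{k/2}:=\frac{\Gamma(\frac n2+1)}{\Gamma(\frac k2+1)\,\Gamma(\frac{n-k}2+1)}. \tag{2.7}$$

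We use the Kac–Rice formula in the following form [14, Chapter 6]. Let $Y$ be a smooth Gaussian field from an open subset of $\mathbb R^N$ to $\mathbb R^{N'}$, such that each $Y(z)$ has a density $p_z$. If $N'>N$, then almost surely $Y$ has no zero. If $N'=N$, then almost surely all zeros are nondegenerate, and for Borel $F\ge0$,

$$\mathbb E\sum_{Y(z)=0}F(z,Y'(z))=\int \mathbb E\big[F(z,Y'(z))\,|\det Y'(z)|\;\big|\;Y(z)=0\big]\,p_z(0)\,dz .$$

**Theorem 1.** *Under Assumption 1, for all $1\le k\le n$,*

$$q_{n,k}(r)=\mathbb E\,f_{k,\sigma B}(r). \tag{2.8}$$

**Proof.** Take $S_1=\{1,\dots,k\}$. Let $J$ be the Jacobian of $c$, with row blocks $J_1,J_2$. For $k=n$, objects indexed by $S_2$ are absent.

The field $(x,v)\mapsto(c_{S_2}(x),J_2(x)^Tv)$, with $v$ a unit vector, maps dimension $2n-k-1$ to dimension $2n-k$. It therefore has no zero. So almost surely $J_2$ has full row rank on the whole feasible set, and every local minimizer has a unique multiplier.

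For $w=(u,\lambda)\in\mathbb R^k\times\mathbb R^{n-k}$ with $u\neq0$, consider the Gaussian field

$$Y(x,w)=\big(c_{S_1}(x)-u,\ \ c_{S_2}(x),\ \ J(x)^Tw\big).$$

Its zeros correspond to the KKT pairs $(x,\lambda)$ of (1.3), with the objective halved, at which $c(x)\ne0$. Write $r=\|u\|$. The density of $Y(x,w)$ at $0$ is $(2\pi)^{-n}e^{-r^2/2}\|w\|^{-n}$.

Put $L=\sum_iw_i\nabla^2c_i$, and let the columns of $Z$ be an orthonormal basis of $\ker J_2$. At a zero,

$$Y'=\begin{pmatrix}J_1&-I&0\\ J_2&0&0\\ L&J_1^T&J_2^T\end{pmatrix}.$$

Block elimination gives

$$|\det Y'|=\det(J_2J_2^T)\,|\det\mathcal H|,\qquad \mathcal H=Z^T(J_1^TJ_1+L)Z .$$

Here $\mathcal H$ is the reduced Hessian of the Lagrangian. It is nonsingular at every zero, so the local infeasibility points correspond exactly to the zeros with $\mathcal H\succ0$.

Condition on $Y(x,w)=0$. By (2.5), $L=\sigma\|w\|G_n-r^2I$ with $G_n$ independent of $J$. The columns of $J$ are independent, with covariance $I-ww^T/\|w\|^2$. The columns of $J_2$ thus have a covariance matrix of determinant $r^2/\|w\|^2$, and

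$$\mathbb E\big[\det(J_2J_2^T)\mid Y=0\big]=\frac{n!}{k!}\,\frac{r^2}{\|w\|^2}.$$

Let the columns of $O$ be an orthonormal basis of $u^\perp\subset\mathbb R^k$. Then $O^TJ_1$ is standard Gaussian and independent of $J_2$, while $u^TJ_1Z=-\lambda^TJ_2Z=0$. Hence $\mathcal H$ is independent of $J_2$ and has the law of $W+\sigma\|w\|G_k-r^2I$. The expected number of local infeasibility points per unit volume, with residual in $E$, is therefore

$$\frac{n!}{(2\pi)^n k!}\int_{\|u\|\in E}\frac{r^2e^{-r^2/2}}{\|w\|^{n+2}}\;\mathbb E\det\nolimits_+\!\big(W+\sigma\|w\|G_k-r^2I\big)\,du\,d\lambda. \tag{2.9}$$

Substitute $\lambda=ry$ and use polar coordinates for $u$. The powers of $r$ combine to $dr/r$, and the angular integral is $2\pi^{k/2}/\Gamma(k/2)$. The weight $(1+\|y\|^2)^{-(n+2)/2}$ has total mass $\pi^{(n-k)/2}\Gamma(\frac k2+1)/\Gamma(\frac n2+1)$. Once it is normalized, $\sqrt{1+\|y\|^2}$ has the law of $B$. Thus (2.9) equals

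$$\frac{n!\,\pi^{n/2}}{(2\pi)^n\,\Gamma(\frac n2+1)}\int_E\mathbb E f_{k,\sigma B}(r)\,dr .$$

The prefactor equals $(2\pi)^{-n/2}m_n$. By the Kac–Rice formula for $c$, this is the expected number of solutions per unit volume. □

We now turn to the choice of $S_1$. In [1] it consists of the $k$ indices with the largest values of $c_i^2$ at the current point. Call $x$ a *sorted* local infeasibility point if it is a local infeasibility point for a set $S_1$ that this rule selects at $x$. Let $\rho_{\rm sort}(n,k)$ be the corresponding ratio of expectations.

**Corollary 1.** *Under Assumption 1, $\rho_{\rm sort}(n,k)=\binom nk\rho(n,k)$.*

**Proof.** Each hyperplane $u_i=0$ is a null set in (2.9). So almost surely, at every local infeasibility point for $S_1$, the nonzero residuals are exactly those in $S_1$. The rule then selects $S_1$, and different sets $S_1$ contribute different points. □

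## 3. Asymptotic properties of the count

Throughout, $C$ denotes an absolute positive constant that may change from line to line, and constants in $O(\cdot)$ are absolute. We use Gaussian concentration for Lipschitz functions and the following published results.

**(F1)** [16, Theorem 1, with $\beta=1$, $a=3$] Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of a $\mathcal W_N(N+3)$ matrix. There is a random sequence $0<\Lambda_1<\Lambda_2<\cdots$ such that, for each $p$, $(N\mu_1,\dots,N\mu_p)\to(\Lambda_1,\dots,\Lambda_p)$ in law as $N\to\infty$.

**(F2)** [17] For $l\le N/2$, the $l$th smallest eigenvalue of a $\mathcal W_N(N)$ matrix exceeds $Cl^2/N$ with probability at most $Ce^{-l^2/C}$.

**(F3)** [18, Theorem 1.1] The probability $\pi_N$ that a matrix of order $N$ from the Gaussian unitary ensemble (GUE) is positive definite satisfies $\ln\pi_N=-\frac{\ln3}2N^2+O(\ln N)$ for $N\ge2$. The leading term is due to Dean and Majumdar [19].

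**(F4)** [20] Merge and order the eigenvalues of independent GOE matrices of orders $N$ and $N+1$. Up to scaling, the even-numbered ones have the law of the GUE eigenvalues of order $N$.

Define

$$g_k=\frac{\mathbb E\det_+G_k}{m_k},\qquad T(n,k)=g_k\,\sigma^k\binom{n/2}{k/2}.$$

The first two lemmas concern the range in which $brG_k$ dominates (2.6).

**Lemma 1.** *We have $\ln g_k=-\frac{\ln3}{4}k^2+O(k)$.*

**Proof.** Let $p_k=\mathbb P(G_k\succ0)$, which is nonincreasing in $k$. Let $p_k'$ be the probability that $G_k$ has exactly one negative eigenvalue. The eigenvalues of $G_k$ have density

$$Q_k^{-1}\prod_{i<j}|x_i-x_j|\;e^{-\sum x_i^2/4},$$

and Mehta's integral [21] gives $Q_{k+1}=2\sqrt\pi\,(k+1)\,m_kQ_k$. Singling out the smallest eigenvalue of $G_{k+1}$ shows that its density at $0$ is $g_k/(2\sqrt\pi)$. In the same way,

$$p'_{k+1}=m_k^{-1}\,\mathbb E\big[\det(G_k+\xi I);\ G_k\succ0,\ \xi>0\big],$$

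where $\xi\sim N(0,2)$ is independent of $G_k$.

The norm of a GOE matrix is independent of the event that the matrix is positive definite. The arithmetic–geometric mean inequality and Stirling's formula therefore give

$$p'_{k+1}\le \frac{p_k}{m_k}\,\mathbb E\big(k^{-1/2}\|G_k\|+|\xi|\big)^k\le\frac{p_k}{m_k}(C\sqrt k)^k\le C^kp_k .$$

By (F4), $\pi_N=p_Np_{N+1}+p_N'p_{N+1}+p_Np'_{N+1}$. Hence $p_{N+1}^2\le\pi_N\le C^Np_{N-1}^2$, and (F3) yields $\ln p_k=-\frac{\ln3}4k^2+O(k)$.

Next, a translation of the Gaussian density gives

$$\mathbb P(G_{k+1}\succ xI)=\mathbb E\big[e^{-x\operatorname{tr}G_{k+1}/2-(k+1)x^2/4};\ G_{k+1}\succ0\big].$$

Differentiating at $x=0$, we obtain $g_k=\sqrt\pi\,\mathbb E[\operatorname{tr}G_{k+1};\,G_{k+1}\succ0]$. On the positive definite cone, the trace lies between the norm and $\sqrt{k+1}$ times the norm. Thus $\ln g_k=\ln p_{k+1}+O(\ln(k+1))$. □

**Lemma 2.** *For every symmetric $k\times k$ matrix $A$,*

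$$e^{-k\|A\|-\|A\|^2/4}\le\frac{\mathbb E\det_+(G_k+A)}{\mathbb E\det_+G_k}\le e^{k\|A\|}. \tag{3.10}$$

**Proof.** Let $\widetilde{\mathbb E}$ refer to the GOE law weighted by $\det_+$ and normalized. By translation, the ratio equals $e^{-\|A\|^2/4}\,\widetilde{\mathbb E}\,e^{\operatorname{tr}(G_kA)/2}$.

Since $\det_+$ is homogeneous of degree $k$, under this law $R=\|G_k\|/\sqrt2$ is distributed as the length of a standard Gaussian vector of dimension $k(k+3)/2\le2k^2$. In particular $\widetilde{\mathbb E}R\le\sqrt2\,k$. We have $|\operatorname{tr}(G_kA)|/2\le\theta R$ with $\theta=\|A\|/\sqrt2$. Jensen's inequality gives the lower bound. Gaussian concentration gives $\widetilde{\mathbb E}e^{\theta R}\le e^{\sqrt2k\theta+\theta^2/2}$, which is the upper bound. □

The next two lemmas concern the range in which $brG_k$ competes only with the smallest eigenvalues of $W$. Let $a=(a_1,\dots,a_p)\ge0$ and $s\ge0$, and let $G$ be a GOE matrix indexed by $0,\dots,p$. Put $D=\operatorname{diag}(1,\sqrt{a_1},\dots,\sqrt{a_p})$ and

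$$H(a,s)=\operatorname{diag}(0,1,\dots,1)+D(G-sI)D,\qquad \psi(a,s)=\mathbb E\det\nolimits_+H(a,s).$$

Appending zeros to $a$ does not change $\psi$. Also, $\psi$ is nonincreasing in $s$, and $\psi(0,0)=1/\sqrt\pi$. Let $\ell^1_+$ be the set of nonnegative summable sequences, with norm $|a|=\sum a_j$.

**Lemma 3.** *The function $\psi$ extends continuously to $\ell^1_+\times[0,\infty)$.*

**Proof.** Let $H_j$ be the block of $H$ with indices $0,\dots,j$. If $H_j\succ0$, Hadamard's inequality bounds all its principal minors by

$$\Pi_j=(1+|G_{00}|)\prod_{i=1}^j(1+a_i|G_{ii}|).$$

By independence of the factors,

$$(\mathbb E\Pi_j^2)^{1/2}\le3\prod_{i=1}^j(1+2a_i). \tag{3.11}$$

If $H_{j-1}\not\succ0$, then $\det_+H_j=\det_+H_{j-1}=0$. Otherwise, with $v=(D_{ii}G_{ij})_{i<j}$,

$$\det\nolimits_+H_j=\Big(\det H_{j-1}+a_j\big[(G_{jj}-s)\det H_{j-1}-v^T\operatorname{adj}(H_{j-1})\,v\big]\Big)_+ .$$

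The quadratic form is nonnegative. Its expectation over column $j$ is

$$\sum_{i<j}D_{ii}^2\operatorname{adj}(H_{j-1})_{ii}\le(1+|a|)\,\Pi_{j-1}.$$

Consequently

$$|\mathbb E\det\nolimits_+H_j-\mathbb E\det\nolimits_+H_{j-1}|\le3(3+s+|a|)\,e^{2|a|}\,a_j .$$

The tails $\sum_{j>p}a_j$ tend to zero uniformly on compact subsets of $\ell^1_+$. So the continuous functions $\psi((a_1,\dots,a_p),s)$ converge uniformly on compact sets, and their limit is continuous. □

For $k\ge2$ let $V\sim\mathcal W_{k-1}(k+2)$ have eigenvalues $\mu_1\le\dots\le\mu_{k-1}$. Put

$$a^{(k)}=\Big(\frac1{k\mu_1},\dots,\frac1{k\mu_{k-1}}\Big),\qquad a^\infty=\Big(\frac1{\Lambda_1},\frac1{\Lambda_2},\dots\Big).$$

We show below that $a^\infty\in\ell^1_+$ almost surely. The constant in (1.4) is defined by

$$\phi(\tau)=\mathbb E\,\psi(\tau a^\infty,0),\qquad \kappa=\int_0^\infty\phi(\tau)\,d\tau. \tag{3.12}$$

**Lemma 4.** *For each $\tau>0$ and each nonnegative sequence $s_k\to0$, we have $\mathbb E\psi(\tau a^{(k)},s_k)\to\phi(\tau)$. Moreover,*

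$$\mathbb E\,\psi(\tau a^{(k)},0)\le Ce^{-\tau^{2/3}/C}\qquad\text{for }0<\tau\le k^3, \tag{3.13}$$

*and $0<\kappa<\infty$.*

**Proof.** Delete $p$ rows and the same columns from $V$. The remaining matrix $V'$ has $\mathbb E\operatorname{tr}V'^{-1}=(k-1-p)/(p+2)$. Eigenvalue interlacing gives

$$\mathbb E\sum_{j>p}a_j^{(k)}\le\frac1{p+2}.$$

By (F1) and Fatou's lemma the same bound holds for $a^\infty$. These tail bounds and (F1) show that $a^\infty\in\ell^1_+$ and that $a^{(k)}\to a^\infty$ in law in $\ell^1$.

We next prove a moment bound. A principal minor of order $j$ of $V^{-1}$ is the reciprocal of the determinant of a Schur complement with law $\mathcal W_j(j+3)$. That determinant is a product of independent chi-square variables $\chi^2_\nu$, $\nu=4,\dots,j+3$. By Jensen's inequality,

$$\mathbb E(\chi_\nu^2)^{-3/2}=\frac1{\mathbb E(\chi^2_{\nu-3})^{3/2}}\le(\nu-3)^{-3/2}.$$

So the minor has $L^{3/2}$ norm at most $1/j!$.

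Write $H=H(\tau a^{(k)},0)$, with $G$ independent of $V$. Use (3.11) conditionally on $V$, expand in principal minors, and apply Minkowski's inequality:

$$\|\det\nolimits_+H\|_{L^{3/2}}\le3\Big\|\det\Big(I+\frac{2\tau}kV^{-1}\Big)\Big\|_{L^{3/2}}\le3\sum_{j\ge0}\frac{(2\tau)^j}{(j!)^2}\le3e^{3\sqrt\tau}. \tag{3.14}$$

Thus the variables $\psi(\tau a^{(k)},s_k)$ are uniformly integrable. The first assertion now follows from Lemma 3.

By (3.14), it suffices to prove (3.13) when $\tau$ exceeds a large absolute constant. Let $p=\lfloor\tau^{1/3}/4\rfloor\le k/4$. The matrix $V$ is a principal submatrix of a $\mathcal W_{k+2}(k+2)$ matrix. By interlacing and (F2) with $l=p+3$,

$$k\mu_p\le Cp^2\le\tau$$

outside an event of probability at most $Ce^{-p^2/C}$.

The condition $H\succ0$ is equivalent to

$$G+\operatorname{diag}(0,k\mu_1/\tau,\dots,k\mu_{k-1}/\tau)\succ0 .$$

If also $k\mu_p\le\tau$, then the leading block $G_p$ of order $p$ satisfies $G_p+I\succ0$. Its distance to the positive semidefinite cone is then at most $\sqrt p$. This distance is a $\sqrt2$-Lipschitz function of independent standard Gaussians. By the symmetry $G_p\mapsto-G_p$, its second moment is $\frac12\mathbb E\|G_p\|^2=p(p+1)/2$. Gaussian concentration now gives

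$$\mathbb P(H\succ0)\le Ce^{-p^2/C}.$$

Hölder's inequality and (3.14) yield $\mathbb E\det_+H\le3e^{3\sqrt\tau}\,\mathbb P(H\succ0)^{1/3}$, which proves (3.13).

Letting $k\to\infty$ in (3.13) shows that $\kappa<\infty$. By Lemma 3 and Fatou's lemma, $\liminf_{\tau\to0}\phi(\tau)\ge1/\sqrt\pi$, so $\kappa>0$. □

We now show that the two ranges account for all of $f_{k,b}$. Write $\phi_\alpha(r)=\alpha\phi(\alpha r)$, let $\|\cdot\|_1$ be the norm of $L^1(0,\infty)$, and put

$$\Delta(k,b)=\big\|f_{k,b}-\phi_{kb}-g_kb^kh_k\big\|_1 .$$

**Lemma 5.** *Let $b\ge2^{-1/2}$.*

*(i) There is a sequence $\delta_k\to0$, independent of $b$, such that $\Delta(k,b)\le\delta_k(1+g_kb^k)$.*

*(ii) For fixed $k$, the ratio $\Delta(k,b)/b^k$ is bounded and tends to $0$ as $b\to\infty$.*

**Proof.** We begin with (ii). We have

$$b^{-k}f_{k,b}(r)=\frac{e^{-r^2/2}}{(k-1)!\,r}\,\mathbb E\det\nolimits_+\big(W/b+rG_k-r^2I/b\big).$$

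Since $W$ is singular, the quantity under the expectation is at most

$$\det\nolimits_+(2W+rG_k)\le r\|G_k\|\,(2\|W\|+r\|G_k\|)^{k-1}.$$

So $b^{-k}f_{k,b}$ is bounded in $L^1$, and by dominated convergence it tends to $g_kh_k$ in $L^1$. Since $\|\phi_{kb}\|_1=\kappa$, this proves (ii).

For (i) we may assume $k\ge4$. Write $t=br$, $f=f_{k,b}$ and

$$f^0(r)=g_kb^kh_k(r)=\frac{e^{-r^2/2}}{(k-1)!\,r}\,t^k\,\mathbb E\det\nolimits_+G_k .$$

*The range $t\le k^2$.* The nonzero eigenvalues of $W$ are those of a $\mathcal W_{k-1}(k)$ matrix. Their product has mean $k!$, and weighting by this product turns their law into that of $\mu_1,\dots,\mu_{k-1}$.

Diagonalize $W$, which leaves the law of $G_k$ unchanged. Divide the row and column of the zero eigenvalue by $\sqrt t$, and divide each other row and column by the square root of its eigenvalue. This gives

$$\mathbb E\det\nolimits_+\big(W+t(G_k-sI)\big)=t\,k!\;\mathbb E\,\psi(kt\,a^{(k)},s).$$

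Take $s=r/b$ and substitute $\tau=kt$. Then

$$\int_{t\le k^2}|f-\phi_{kb}|\,dr=\int_0^{k^3}\Big|e^{-\tau^2/(2k^2b^2)}\,\mathbb E\psi\Big(\tau a^{(k)},\frac\tau{kb^2}\Big)-\phi(\tau)\Big|\,d\tau .$$

By Lemma 4 and dominated convergence, this tends to $0$ along every sequence $b=b_k\ge2^{-1/2}$, and hence uniformly in $b$. The mass of $\phi_{kb}$ outside this range is $\int_{k^3}^\infty\phi$, which also tends to $0$.

Furthermore,

$$\int_{t\le k^4}f^0\,dr\le\eta_k:=\frac{m_kg_kk^{4k}}{k!}, \tag{3.15}$$

and $e^{2k}\eta_k\to0$ by Lemma 1. In particular $f^0$ is negligible for $t\le k^2$.

*The range $t>k^2$.* We have $\|W\|\le\operatorname{tr}W\sim\chi^2_{k(k-1)}$. Drop the term $-r^2I$ in (2.6) and apply Lemma 2 with $A=W/t$:

$$f\le f^0\,\mathbb Ee^{k\operatorname{tr}W/t}=f^0\,(1-2k/t)^{-k(k-1)/2}\le f^0e^{2k^3/t}.$$

Splitting the integral at $t=k^4$ and using (3.15), we obtain

$$\int_{t>k^2}(f-f^0)_+\,dr\le e^{2k}\eta_k+(e^{2/k}-1)\,g_kb^k. \tag{3.16}$$

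For the other direction, drop $W$ and apply Lemma 2 with $A=-(r/b)I$:

$$f\ge f^0\Big(1-\frac{k^{3/2}r}b-\frac{kr^2}{4b^2}\Big).$$

The second moment of $h_k$ is $k$. Distinguishing $b<k^3$ from $b\ge k^3$, we get

$$\int(f^0-f)_+\,dr\le g_kb^k\min\Big\{1,\frac{k^2}b+\frac{k^2}{4b^2}\Big\}\le g_kk^{3k}+\frac2k\,g_kb^k. \tag{3.17}$$

By Lemma 1, $g_kk^{3k}\to0$. Adding (3.16), (3.17) and the estimates for $t\le k^2$ proves (i). □

We can now prove the main results.

**Theorem 2.** *There is a sequence $\epsilon_n\to0$ such that, under Assumption 1 and for all $1\le k\le n$,*

$$\big\|q_{n,k}-\phi_{\sigma\sqrt{nk}}-T(n,k)\,h_k\big\|_1\le\epsilon_n\,\big(1+T(n,k)\big). \tag{3.18}$$

*In particular, $\rho(n,k)=(1+o(1))(\kappa+T(n,k))$ as $n\to\infty$, uniformly in $k$ and in the degree.*

**Proof.** Write $T=T(n,k)$ and $\Theta=B\sqrt{k/n}$. By (2.7), $\mathbb E\,g_k(\sigma B)^k=T$. By Theorem 1, the left side of (3.18) is therefore at most

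$$\mathbb E\,\Delta(k,\sigma B)+\mathbb E\,\|\phi_\Theta-\phi\|_1. \tag{3.19}$$

The variable $\Theta^{-2}$ has mean $\frac{n(k+2)}{k(n+2)}\in[1,1+2/k]$. Its variance is at most $2/(k+2)$ times its squared mean. So $\Theta\to1$ in probability as $k\to\infty$, uniformly in $n\ge k$. Dilation is continuous in $L^1$, and $\|\phi_\Theta-\phi\|_1\le2\kappa$. Hence the second term of (3.19) tends to $0$ as $k\to\infty$, uniformly in $n$.

Given $\epsilon>0$, Lemma 5(i) now provides $K$ such that (3.19) is at most $\epsilon(1+T)$ for all $k\ge K$.

For $k<K$, Lemma 5(ii) gives $\Delta(k,b)\le\epsilon g_kb^k+M$, where $M$ depends only on $\epsilon$ and $K$. Then (3.19) is at most $\epsilon T+M+2\kappa$. For these finitely many $k$ we have $T\to\infty$ as $n\to\infty$, uniformly in $\sigma$. So the bound is at most $2\epsilon T$ for large $n$.

This proves (3.18). The last assertion follows by integration, since $\kappa>0$. □

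**Theorem 3.** *Let $k_*=2\log_3(n/\ln n)$. There is an absolute constant $C_0$ such that the following statements hold under Assumption 1 as $n\to\infty$, uniformly in $k$ and in the degree.*

*(i) If $1\le k\le k_*-C_0$, then $\rho(n,k)\to\infty$ and $\|q_{n,k}/\rho(n,k)-h_k\|_1\to0$.*

*(ii) If $k_*+C_0\le k\le n$, then $\rho(n,k)\to\kappa$ and $\|q_{n,k}-\phi_{\sigma\sqrt{nk}}\|_1\to0$.*

*(iii) For all $1\le k\le n$,*

$$\ln\rho(n,k)=\frac{\ln3}4\,k\,(k_*-k)_++O(\ln n). \tag{3.20}$$

*Consequently $\max_k\rho(n,k)=n^{(1/4+o(1))\log_3n}$, and every maximizer satisfies $k=\log_3n+O(\sqrt{\ln n})$.*

**Proof.** We have

$$\Big(\frac{n+2}{k+2}\Big)^{k/2}\le\binom{n/2}{k/2}\le\Big(\frac{e(n+2)}k\Big)^{k/2}. \tag{3.21}$$

The lower bound is Jensen's inequality in (2.7). The upper bound follows from $\Gamma(x+1)/\Gamma(x-y+1)\le(x+1)^y$ and $\Gamma(y+1)\ge(y/e)^y$.

Since $k_*$ has the order of $\ln n$, Lemma 1 and (3.21) give

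$$\begin{aligned}\ln T(n,k)&=\frac k2\ln\frac nk-\frac{\ln3}4k^2+O(k)\\&=\frac{\ln3}4k(k_*-k)+\frac k2\ln\frac{k_*}k+O(k).\end{aligned} \tag{3.22}$$

Choose $C_0$ large compared with the constant in $O(k)$. For $k\le k_*-C_0$, (3.22) gives

$$\ln T\ge\frac{\ln3}8k(k_*-k)\ge\frac{\ln3}8(k_*-1)\to\infty .$$

For $k\ge k_*+C_0$, it gives $\ln T\le-k\le-k_*\to-\infty$. Parts (i) and (ii) now follow from Theorem 2.

For $k\le k_*+C_0$, the last two terms of (3.22) are $O(\ln n)$. Also $\ln\rho=(\ln T)_++O(1)$ by Theorem 2. This proves (3.20) in that range, and (ii) proves it in the remaining range. Maximizing the parabola in (3.20) gives the last assertions. □

The logarithmic threshold depends on the covariance. Mixing different length scales makes some partitions exponentially bad.

**Theorem 4.** *Let $c_1,\dots,c_n$ be independent centered Gaussian fields on $\mathbb R^n$ with covariance $\mathbb E\,e^{-\omega\|x-y\|^2/2}$, where $\omega\ge0$ is a bounded random variable with mean $1$ and variance $v>0$. There is a constant $C_v\ge1$, depending only on $v$, such that*

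$$\rho(n,k)\ge\Big(\frac n{C_vk}\Big)^{k/2}\qquad\text{for }1\le k\le n .$$

*In particular, for fixed $v$, $\max_k\rho(n,k)$ grows at least exponentially in $n$.*

**Proof.** Differentiating the covariance gives (2.5) with $\sigma G^{(i)}$ replaced by $\sqrt{1+v}\,G^{(i)}+\sqrt v\,\zeta_iI$, where the $\zeta_i$ are further independent standard Gaussians. The proof of Theorem 1 is otherwise unchanged and yields

$$\rho(n,k)=\frac1{m_k}\,\mathbb E\det\nolimits_+\Big(\frac WR+B\big(\sqrt{1+v}\,G_k+\sqrt v\,\zeta I\big)-RI\Big).$$

Here $R$ has density $h_k$, $\zeta$ is standard Gaussian, and all variables are independent.

The expected spectral norm of $G_k$ is $O(\sqrt k)$. So there are constants $C_1,C_2$, depending only on $v$, such that the event

$$R\le2\sqrt k,\qquad \sqrt{1+v}\,G_k\succeq-C_1\sqrt k\,I,\qquad \sqrt v\,\zeta\ge(C_1+3)\sqrt k$$

has probability at least $e^{-C_2k}$. On this event the matrix is at least $B\sqrt k\,I$. Since $m_k\le k^{k/2}$, we obtain $\rho\ge e^{-C_2k}\,\mathbb EB^k$, and (3.21) gives the stated bound. For the last assertion take $k=\lfloor n/(eC_v)\rfloor$. □

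## 4. Concluding remarks and examples

The following examples are under Assumption 1.

**Example 1.** Let $k=1$, so that one squared residual is minimized along a curve. Then $W=0$, and integrating (2.8) gives

$$\rho(n,1)=\tfrac12\,\mathbb E\big(\sqrt{1+2\sigma^2B^2}-1\big).$$

Since $g_1=2^{-1/2}$, Theorem 2 gives $\rho(n,1)\sim\sigma\sqrt{n/\pi}$.

**Example 2.** Let $k=2$. The eigenvalues of $G_2$ are $\xi\pm R$, with $\xi\sim N(0,1)$ and $R^2\sim\chi_2^2$ independent. As $m_2=1$,

$$g_2=\tfrac12\,\mathbb E\big(\xi^2-2+2e^{-\xi^2/2}\big)=\frac{\sqrt2-1}2,\qquad \rho(n,2)\sim\frac{\sqrt2-1}4\,\sigma^2n .$$

Releasing one more constraint thus multiplies the count by a factor of order $\sqrt n$.

**Example 3.** Consider the sorting rule of [1]. By Corollary 1 and Theorem 2,

$$\min_{1\le k<n}\rho_{\rm sort}(n,k)=(\kappa+o(1))\,n,\qquad \rho_{\rm sort}(n,\lfloor n/2\rfloor)\sim\kappa\sqrt{\frac2{\pi n}}\;2^n ,$$

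whereas $\rho_{\rm sort}(n,n)\to\kappa$. With re-sorting, every proper partition size has asymptotically at least $n$ times as many local infeasibility points as least squares, in expectation.

In the Bargmann–Fock model these ratios also describe a single realization. The field is stationary and mixing, because its covariance tends to zero. By the ergodic theorem, for fixed $n$ and $k$, the ratio of the two actual counts in the cube $[-L,L)^n$ tends almost surely to $\rho(n,k)$ as $L\to\infty$.

Our results count possible stopping points. They do not measure basins of attraction, so they do not give the probability that a particular algorithm fails. We have not found a closed form for the constant $\kappa$ in (3.12), and we have not estimated $C_0$ or the rate $\epsilon_n$. These questions, and the case of nonsquare systems, remain open.
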